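# WHICH AUTOMATA MAKE CLOCK GUARDS HARD TO INFER?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adding clock guards to a finite automaton so that it agrees with labelled timed words is known to be NP-hard. We study this problem for each fixed automaton, with Boolean guards on event-recording clocks. We find the exact boundary between polynomial and NP-complete cases when times increase strictly and the accepting runs on a word agree at the first reset of each clock and in their last state. Without these assumptions, we prove that unambiguous automata are easy, that every automaton of unbounded ambiguity is hard, and that with one clock every automaton gives a problem that is in P or NP-complete.

## 1 Introduction

An expert who models a real-time system often knows in which order its events can occur, but not how they are timed. It is then natural to let the expert draw a *finite automaton* (FA) and to infer only the timing constraints, or *guards*, from data.

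Verwer, de Weerdt and Witteveen [13] proved that this task is NP-hard for *event-recording automata* (ERAs). Their reduction uses a non-deterministic FA designed for the purpose, so it does not tell the expert whether the FA actually drawn is a hard one. They asked what causes the hardness, and whether it persists for a deterministic FA (DFA).

We show that the cause is *ambiguity*, the existence of several accepting runs on one word, and that very little of it suffices. Call a transition contested if two accepting runs on some word disagree about taking it. Guards can be inferred in polynomial time if every word has at most two accepting runs and every accepting run takes contested transitions at most twice. Our main result is that *every other automaton is hard*. This holds for strictly increasing times, once the states record the order of the clock resets, and provided the runs on a word agree at the first resets and in their last state.

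Section 2 defines the model and Section 3 reviews earlier work. Section 4 proves the classification, followed by three results that do not need these provisos. Section 5 lists the cases left open.

## 2 Timed Automata

A *timed word* is a sequence $(\sigma_1,\tau_1)\dots(\sigma_n,\tau_n)$ of symbols with rational times. Unless stated otherwise, $\tau_1<\dots<\tau_n$, as in [1]. We call $\theta=(\tau_1,\dots,\tau_n)$ a *timing* of $w=\sigma_1\dots\sigma_n$, and $\tau_i-\tau_{i-1}$ the *delay* at position $i$. Only differences of times will matter.

Each symbol $\sigma$ resets a *clock* $c_\sigma$, and $C$ is the set of these clocks. In an ERA [2], different symbols have different clocks. We also allow symbols to share a clock. If all share one, guards constrain only the last delay, as in real-time automata [14].

The *valuation* $v_i$ gives, for each clock, the time from its last reset before position $i$ to $\tau_i$, or $\bot$ if there was no such reset. Setting $c_{\sigma_i}$ to zero in $v_i$ gives the clock values $\kappa_i$ just after position $i$. The pair $(\sigma_i,v_i)$ is the *point* at position $i$. A position and its point are *first* if $v_i(c_{\sigma_i})=\bot$, and *repeated* otherwise. For repeated $i$, we write $\pi(i)$ for the position of the previous reset of $c_{\sigma_i}$.

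An FA $\mathcal A$ has states $Q$, transitions $T\subseteq Q\times\Sigma\times Q$, one start state and a set of final states. A *guard* is a Boolean combination of tests $c\le r$, $r\le c$, $c\le c'$ and $c=\bot$, with $r$ rational. A transition reading $\sigma$ is *enabled* at $(\sigma,v)$ if $v$ satisfies its guard. A timed word is accepted if some accepting run uses only enabled transitions.

A *sample* is a finite set of positive and negative timed words. A *solution* is a choice of guards that accepts the positive ones and rejects the negative ones. The problem GUARDS($\mathcal A$) asks whether a given sample has a solution. DET-GUARDS($\mathcal A$) also requires that no point enable two transitions with the same source. Every finite set of valuations is defined by a guard, so we may decide freely which transitions are enabled at each point of the sample. Hence both problems are in NP.

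An FA is *unambiguous* if every word has at most one accepting run. It has *unbounded ambiguity* if there is no bound on the number of accepting runs of a word. A transition is *contested* if, at some position of some word, one accepting run takes it and another does not. We call an FA *thin* if

- every word has at most two accepting runs, and
- every accepting run takes contested transitions at no more than two positions.

The *unfolding* $\hat{\mathcal A}$ adds to each state the list of clocks reset so far, ordered by their last resets. Its accepting runs correspond one-to-one to those of $\mathcal A$. With strictly increasing times a valuation determines this list, so guards can already tell the copies of a transition apart. Therefore $\mathcal A$ and $\hat{\mathcal A}$ define the same two problems.

An FA is *anchored* if any two accepting runs on the same word take the same transitions at first positions and end in the same state. It has a *header* if all accepting runs begin with the same $|C|$ transitions, which reset each clock once. The reduction in [13] also begins by resetting all clocks. An FA with a header and one final state is anchored. Unfolding preserves being anchored and having a header.

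For example, take an ERA alphabet $\{a,b\}$ and a header $ab$ leading to a state $p$. Add $a$-transitions from $p$ to $q_0$ and $q_1$, and from both of these to the final state. This FA is thin. Now add a $b$-transition from $q_1$ to $p$. Every word still has at most two accepting runs, and they differ in just one state. However, a run on $ababaa$ takes contested transitions three times, also in the unfolding. We will see that this makes the problem NP-complete.

## 3 Inference of Automata

Finding a smallest DFA consistent with a sample is NP-hard [8], even approximately [12, 6]. Over an unbounded alphabet, two states already give a hard problem, a result that Pitt and Warmuth [12] attribute to Angluin. In these problems the learner chooses the transition graph.

For a given graph, the closest work is [13]. Besides the general hardness result, it reports hardness for acyclic automata, for a one-symbol alphabet, and for a constant number of Boolean guards. The same authors later proved NP-completeness of finding the guards of a deterministic real-time automaton [14]. The graph of such an automaton may have several transitions with the same source and symbol, so this does not settle the question about DFAs. Majumdar, Mukherjee and Raskin [10] prove NP-completeness of testing a state merge when ERAs are learned from symbolic examples. These results exhibit hard instances. We know of no earlier classification of the individual automata.

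We reduce from graph $k$-colouring, for $k\ge3$, and from *set splitting*: given triples of Boolean variables, find an assignment under which no triple is constant. Both are NP-complete [7]. Their use in learning goes back to Pitt and Valiant [11], and Lemma 4.3 adapts the familiar colouring argument (see also [15]). The difficulty here is that we cannot choose the automaton. Nor can we choose its inputs independently, since with several clocks the valuations at different positions overlap.

For our last result we use the constraint satisfaction dichotomy of Bulatov [4] and Zhuk [16], in the form given by Barto and Kozik's theorem on cyclic operations [3]. An operation $f$ is *cyclic* if $f(x_1,\dots,x_p)=f(x_2,\dots,x_p,x_1)$. It *preserves* a relation if applying it coordinatewise to tuples of the relation gives a tuple of the relation.

> Let $\Gamma$ be a finite set of relations on a finite set $D$. If a cyclic operation of arity at least two preserves $\Gamma$, then CSP($\Gamma$) is in P. If, for some prime $p>|D|$, no cyclic operation of arity $p$ preserves $\Gamma$, then CSP($\Gamma$) is NP-complete.

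This theorem does not apply directly, because an automaton describes relations of unbounded arity. Constraints given by automata are studied in [5, 9].

## 4 Inference of Clock Guards

For anchored automata, thinness of the unfolding decides the complexity.

**Proposition 4.1** *Let $\mathcal A$ be a fixed anchored FA, over any alphabet, and let samples have strictly increasing times. If $\hat{\mathcal A}$ is thin, then GUARDS($\mathcal A$) is in P. Otherwise it is NP-complete. If $\mathcal A$ also has a header, the same holds for DET-GUARDS($\mathcal A$).*

The proof consists of one algorithm and three reductions. None of the four lemmas assumes anchoring.

**Lemma 4.2** *For thin automata, both problems can be solved in polynomial time, even if the automaton is part of the input and events may be simultaneous.*

**Proof** Introduce a variable $X_{t,v}$ stating that transition $t$ is enabled at valuation $v$. For each example, list the at most two accepting runs on its untimed word.

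If a positive example has no run, there is no solution. Otherwise let its runs be $t_1\dots t_n$ and $t'_1\dots t'_n$, possibly equal. Acceptance is expressed by the unit clauses $X_{t_i,v_i}$ at positions where the runs agree, together with the clauses $X_{t_i,v_i}\vee X_{t'_j,v_j}$ for all positions $i,j$ where they differ. Each run on a negative example gives the clause $\bigvee_i\neg X_{t_i,v_i}$. Determinism, if required, gives clauses of two negative literals.

A variable of an uncontested transition occurs positively only in unit clauses. We may therefore set it to true if it has such a clause, and to false otherwise. By thinness, what remains is an instance of 2-SAT. □

For the reductions, fix a word $w$ of length $n$ accepted by $\mathcal A$. Its *layer* $Q_m$ is the set of states that accepting runs on $w$ visit after $m$ symbols. A layer is *wide* if it has at least two states. The layers and the transitions of these runs form the *trellis* of $w$. The paths through the trellis are exactly the accepting runs.

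We cut timed words into a prefix $u$ of length $m$ and a suffix $s$, given by its symbols and delays. Prefixes and suffixes of timings with the same $\kappa_m$ can be recombined without changing their points. Given guards, let $R(u)\subseteq Q_m$ contain the states reached on $u$, and let $B(s)\subseteq Q_m$ contain the states from which $s$ is accepted. Then $us$ is accepted exactly if $R(u)\cap B(s)\neq\emptyset$.

The defined clock values are linear in the timing. For a repeated position $i$:

- **(F1)** Moving $\tau_i$ changes $v_i$, but no clock values at earlier positions.
- **(F2)** Moving $\tau_{\pi(i)}$ changes $v_i$, but neither $\kappa_i$ nor any clock values at later positions.

We will choose small vectors in a fixed rational subspace so as to avoid $N$ proper affine subspaces of it. Any grid with $N+1$ values per coordinate contains such a vector. The dimension is constant, so this *generic choice* takes polynomial time. Each timing below results from boundedly many such choices, and hence has polynomial size.

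To *renew* a timing up to position $m$, we perturb generically the times $\tau_{\pi(j)}$ for all repeated $j\le m$. By (F2), this leaves $\kappa_m$ and all later points unchanged. It also makes the repeated points up to $m$ *new*, that is, different from each other and from all points constructed so far. Indeed, moving $\tau_{\pi(j)}$ changes $v_j$ and no later valuation, so each unwanted equality holds only on a proper affine subspace. Likewise, we renew a timing after position $m$ by perturbing the $\tau_j$ with $j>m$. By (F1), this makes the later repeated points new and leaves the points up to $m$ unchanged.

To *follow* a run on an example is to enable its $i$-th transition at the $i$-th point, for all $i$. Our solutions will follow one run on each positive example and enable nothing else. If there is a header, each first point then enables only its header transition, so determinism needs checking only at repeated points. Call $\mathcal A$ *hard* if GUARDS($\mathcal A$) is NP-hard and, in case $\mathcal A$ has a header, so is DET-GUARDS($\mathcal A$).

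**Lemma 4.3** *If some word has $|Q_m|\ge3$, with positions $m$ and $m+1$ repeated, then $\mathcal A$ is hard.*

**Proof** We reduce from $|Q_m|$-colouring. Fix a timing of the word. For each vertex $x$, renew it on both sides of layer $m$ to obtain a prefix $u_x$ and a suffix $s_x$. Make $u_xs_x$ positive, and make $u_xs_y$ negative for every edge $xy$.

Given a solution, colour $x$ with a state in $R(u_x)\cap B(s_x)$. The negative examples make this colouring proper.

Conversely, given a proper colouring by $Q_m$, follow on $u_xs_x$ a run through the colour of $x$. The last point of $u_x$ enables only a transition into the colour of $x$. The point at position $m+1$ of $s_y$ enables only a transition out of the colour of $y$. So all negative examples are rejected. Each repeated point enables one transition. □

**Lemma 4.4** *If some word has $|Q_{m-1}|=|Q_m|=2$, with positions $m-1,m,m+1$ repeated, then $\mathcal A$ is hard.*

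**Proof** We reduce from set splitting with $K$ triples. Fix a timing and a sufficiently small $\varepsilon>0$. For $0\le i,j\le K$, obtain $\theta_{ij}$ by adding $i\varepsilon$ to $\tau_{\pi(m)}$ and $j(K+1)\varepsilon$ to $\tau_m$. These timings have different points at position $m$, because the value of $c_{\sigma_m}$ changes by $(j(K+1)-i)\varepsilon$. By (F1), $\kappa_{m-1}$ depends only on $i$. By (F2), $\kappa_m$ depends only on $j$.

Let $e_{ij}$ be the symbol and delay at position $m$ of $\theta_{ij}$. For each literal $\ell$, take a renewed prefix $u_{i,\ell}$ of $\theta_{i0}$ of length $m-1$, and a renewed suffix $s_{j,\ell}$ of $\theta_{0j}$ after position $m$. The sample is as follows.

- If $i=0$ or $j=0$, then for every literal $\ell$ the word $u_{i,\ell}e_{ij}s_{j,\ell}$ is positive and $u_{i,\ell}e_{ij}s_{j,\neg\ell}$ is negative.
- For the $k$-th triple $(x,y,z)$, the word $u_{k,x}e_{kk}s_{k,x}$ is positive and $u_{k,y}e_{kk}s_{k,z}$ is negative.

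Suppose there is a solution, and let $i=0$ or $j=0$. If $R(u_{i,\ell})\subseteq R(u_{i,\neg\ell})$, the negative example $u_{i,\neg\ell}e_{ij}s_{j,\ell}$ would be accepted. So these two sets are incomparable, and are the two singletons of $Q_{m-1}$. Similarly, $B(s_{j,\ell})$ and $B(s_{j,\neg\ell})$ are the two singletons of $Q_m$.

If $R(u_{i,\ell})=R(u_{i,\ell'})$, then $u_{i,\ell'}e_{ij}s_{j,\ell}$ is accepted. Hence $B(s_{j,\ell})\ne B(s_{j,\neg\ell'})$, which means $B(s_{j,\ell})=B(s_{j,\ell'})$. Thus the prefixes with index $i$ and the suffixes with index $j$ divide the literals into the same two classes. As this holds whenever $i=0$ or $j=0$, all indices give the same division. No triple lies within one class, since its negative example would then be accepted along with its positive one.

Conversely, let $\alpha$ split all triples. The trellis transitions at position $m$ form a bipartite graph on $2+2$ vertices, none isolated. It therefore has a perfect matching $t_0,t_1$. Choose accepting runs $\rho_0,\rho_1$ taking these transitions at position $m$, and follow $\rho_{\alpha(\ell)}$ on each positive example with literal $\ell$.

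Now $u_{i,\ell}$ reaches only the source of $t_{\alpha(\ell)}$, and $s_{j,\ell}$ is accepted only from its target. The point of $e_{ij}$ enables $t_0$ and $t_1$ if $i=0$ or $j=0$. For the $k$-th triple, the point of $e_{kk}$ enables only $t_{\alpha(x)}$. All negative examples are therefore rejected. The transitions $t_0,t_1$ have different sources, and every other repeated point enables one transition. □

In the remaining case, no two runs need differ in consecutive states, and the hardness may come from combining different words. Cut the trellis at its singleton layers and call the pieces *cells*. A cell is *open* under a timing if a path of enabled transitions crosses it, and *closed* otherwise. A timed word is accepted exactly if all its cells are open.

A *diamond* is a cell whose layers have sizes $1,2,1$ and whose two positions are repeated. A *branch* is a cell consisting of a single transition that also occurs in a diamond, possibly of another word. In an unfolding the position of a branch is repeated, because its source state records which clocks are defined.

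**Lemma 4.5** *Let $\mathcal A$ be an unfolding. If some word $w$ has two diamonds, or a diamond and a branch, or three branches, then $\mathcal A$ is hard.*

**Proof** Call these two or three cells *active*. Let $H$ be an active diamond if there is one, and the middle branch otherwise.

For each active cell $E$, fix a word $w_E$ and a diamond of $w_E$ containing the transitions of $E$. If $E$ is a diamond, take $w$ and $E$ themselves. Write the two paths of the diamond as $a_0b_0$ and $a_1b_1$, with middle states $q_0$ and $q_1$. Number them so that the transition of a branch is $a_1$ or $b_1$.

The *centre* of $E$ under a timing of $w$ is $\kappa_m$, where layer $m$ is in the middle of $E$ for a diamond, just after $E$ for a branch $a_1$, and just before $E$ for a branch $b_1$. Let $W_E$ be the space of perturbations that leave the centre unchanged. It contains the moves of $\tau_j$ for $j>m$ and of $\tau_{\pi(j)}$ for repeated $j\le m$. By (F1) and (F2),

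$$\text{the valuation at every repeated position is non-constant on } W_E. \tag{1}$$

A *term* for a branch is a literal. A term for a diamond is an equivalence $\ell\leftrightarrow\ell'$, with one literal for each of its two positions. In both cases the negation of a term is again a term.

*Step 1: the formula.* We reduce from set splitting. If $H$ is a diamond, a triple $(x,y,z)$ gives the conjunction $(x\leftrightarrow y)\wedge(x\leftrightarrow z)$. Otherwise it gives the two conjunctions $x\wedge y\wedge z$ and $\neg x\wedge\neg y\wedge\neg z$. The task is to make all conjunctions false. Each conjunction has one member $T_E$ per active cell $E$, and all its members are terms for $H$.

*Step 2: the timings.* Let $\theta_0$ have delay $j$ at each position $j\ge2$. For each conjunction choose $\theta\in\theta_0+W_H$. Then, for each active $E\ne H$, choose $\gamma\in W_H$ and $\delta\in W_E$, and assign terms as follows.

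| Timing | Term of $H$ | Term of $E$ |
|---|---|---|
| $\theta+\gamma$ | $T_E$ | $Y_1$ |
| $\theta+\gamma+\delta$ | $Y_2$ | $\neg Y_1$ |
| $\theta+\delta$ | $\neg Y_2$ | $Y_3$ |
| $\theta$ | $T_H$ | $\neg Y_3$ |

Here $Y_1,Y_2,Y_3$ are terms of the appropriate kinds, each on fresh variables. With three branches, the two tables of a conjunction share the entry $T_H$. The purpose of a table is to carry the value of $T_E$ from cell $H$ to cell $E$.

Call the timings in the tables *main*. Choose the perturbations one at a time, generically. By (1), we can ensure that the main timings have pairwise different valuations at each position of an active cell. (The two timings created by $\delta$ differ from each other because $\theta$ and $\theta+\gamma$ do.) Keep every coordinate of every perturbation below $1/12$ in absolute value. Each delay then changes by less than $1/2$. The delay is the smallest clock value, so points of main timings at different positions also differ.

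Divide the table entries into *groups*. The $T$-entries of all tables form one group, and each pair $Y_i,\neg Y_i$ forms a group. Entries in a group concern the same cell and, by the choice of the perturbations, have the same centre. Different groups use disjoint variables.

*Step 3: tying cells to terms.* Consider a group for cell $E$, with centre $\kappa$. Each of its entries has one or two points, each carrying a literal.

Each such point can be realized at the corresponding position of the diamond of $w_E$, with clock values $\kappa$ in the middle of the diamond. For a diamond this is immediate. For a branch, the source of its transition determines the order of the last resets. We can therefore place those resets in $w_E$ as the valuation prescribes, and interpolate the other times.

Cut $w_E$ in the middle of the diamond. A point at the left position of the diamond gives a prefix, whose earlier positions we renew. A point at the right position gives a suffix, whose later positions we renew. Label each with the literal of its point. Add fully renewed prefixes and suffixes with the same $\kappa$, until both literals of every variable in the group label at least one prefix and one suffix. Make $us$ positive if the labels are equal, and negative if they are complementary.

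These examples, taken over all groups, have two properties.

**(a)** *For every solution there is an assignment $\alpha$ such that each entry with a true term is open.*

All sets $R(u)$ and $B(s)$ are non-empty subsets of $\{q_0,q_1\}$. A set $R(u)$ is disjoint from $B(s)$ for complementary labels, and meets it for equal labels. So for some $\alpha$, every set with label $\ell$ equals $\{q_{\alpha(\ell)}\}$. A point carrying $\ell$ must then enable $a_{\alpha(\ell)}$ or $b_{\alpha(\ell)}$, according to its position. This proves (a) for both kinds of cell.

**(b)** *For every assignment $\alpha$, these examples have a solution in which an entry is open exactly if its term is true.*

Fix accepting runs $\rho_0,\rho_1$ on $w_E$ through $a_0b_0$ and $a_1b_1$, and follow $\rho_{\alpha(\ell)}$ on the positive examples with label $\ell$. Each repeated point belongs to just one prefix or suffix, and so enables one transition. In particular, a prefix or suffix with label $\ell$ enables only $a_{\alpha(\ell)}$ or $b_{\alpha(\ell)}$ in the diamond. This rejects the negative examples and proves (b).

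*Step 4: forbidding combinations.* In the first three rows of each table, we forbid that $H$ and $E$ are both open. Under each $\theta$, we forbid that all active cells are open. In each case the selected cells are consecutive among the active cells.

To impose such a prohibition, renew the timing before the first selected cell and after the last one, and make the result negative. For each unselected cell of this negative example, renew the example on both sides of that cell, and make the result positive. In any solution, these positive examples force all unselected cells of the negative example to be open. Hence a selected cell is closed.

*Step 5: correctness.* Suppose there is a solution, and take $\alpha$ from (a). If $T_E$ is true, the first row of its table makes $Y_1$ false. The second row then makes $Y_2$ false, and the third makes $Y_3$ false. So $E$ is open under $\theta$. A true conjunction would thus open all active cells under $\theta$, which is forbidden. Hence $\alpha$ splits all triples.

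Conversely, let $\alpha$ make all conjunctions false. Extend it so that in each table $Y_1,Y_2,Y_3$ have the value of $\neg T_E$. Then every forbidden combination contains a false term. Use (b) for the examples of Step 3, and follow one fixed accepting run on $w$ on all positive examples of Step 4.

A repeated point of the latter examples either was created by a renewal in Step 4, or belongs to a main timing at a position outside the active cells. It therefore does not occur in the examples of Step 3, and it always occurs at the same position of $w$. So (b) remains valid, all negative examples are rejected, and each repeated point enables one transition. □

**Proof of Proposition 4.1** Replace $\mathcal A$ by its unfolding. If it is thin, apply Lemma 4.2. Suppose it is not.

Since $\mathcal A$ is anchored, the last layer of a trellis is a singleton, and both positions next to a wide layer are repeated. If some layer has three or more states, Lemma 4.3 applies. Otherwise, if two consecutive layers are wide, Lemma 4.4 applies.

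In the remaining case every cell of every word is a single transition or a diamond, and the contested transitions are exactly those that occur in diamonds. A word with more than two accepting runs has two diamonds. A run that takes contested transitions at three positions crosses two diamonds, or a diamond and a branch, or three branches. Either way Lemma 4.5 applies. □

The lemmas also yield results that need neither anchoring nor strictly increasing times.

**Proposition 4.6** *The following hold for every FA $\mathcal A$, whether or not events may be simultaneous.*

- *If $\mathcal A$ is unambiguous, in particular if it is a DFA, then GUARDS($\mathcal A$) is in P, even with $\mathcal A$ as part of the input.*
- *If $\mathcal A$ has unbounded ambiguity, then GUARDS($\mathcal A$) is NP-complete.*
- *If there is only one clock, in particular if the alphabet has one symbol, then GUARDS($\mathcal A$) is in P or NP-complete.*

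**Proof** Unambiguous automata are thin, which gives the first item.

For the second, a word with $r$ wide layers has at most $|Q|^r$ accepting runs. So it suffices to prove NP-hardness when the number of wide layers is unbounded. We may use strictly increasing times and pass to the unfolding, which has the same layer sizes.

A word has at most $|C|$ first positions. Hence some word has two wide layers $Q_m$, for each of which the positions $m-1,\dots,m+2$ exist and are repeated. If one of these layers or of their neighbours has three or more states, use Lemma 4.3. Otherwise, if one has a wide neighbour, use Lemma 4.4. Otherwise both are the middle layers of diamonds, and Lemma 4.5 applies.

For the third item we may now assume that the number of wide layers is bounded. Fix the set $I$ of transitions enabled at the valuation $\bot$, and let $P_I$ be the set of samples that have a solution with this choice. We first show that each $P_I$ is in P or NP-complete. Examples of length at most one can be checked directly.

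*A constraint language.* Let $D_\sigma$ consist of the pairs $(\sigma,X)$ with $X$ a set of $\sigma$-transitions, and let $D=\bigcup_\sigma D_\sigma$. For $w=\sigma_1\dots\sigma_n$, let $L_w\subseteq D_{\sigma_2}\times\dots\times D_{\sigma_n}$ contain the choices of enabled transitions under which $w$ is accepted. Let $\bar L_w$ be its complement in this product, and let $\Gamma$ consist of all $L_w$, $\bar L_w$ and $D_\sigma$.

With one clock, a repeated point is just a symbol and a delay, and these can be chosen independently at each position. So $P_I$ is the constraint satisfaction problem over $\Gamma$, with points as variables and relations named by their words.

Fix a prime $p>|D|$. There are finitely many operations of arity $p$ on $D$. If no cyclic one preserves $\Gamma$, then some finite subset of $\Gamma$ is preserved by none, and $P_I$ is NP-complete by the theorem quoted in Section 3.

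Otherwise let $f$ be such an operation. We may assume $f(x,\dots,x)=x$. To see this, put $h(x)=f(x,\dots,x)$ and choose $k\ge1$ such that $e=h^k$ satisfies $e\circ e=e$. The map $e$ preserves both $L_w$ and $\bar L_w$, so replacing an entry $x$ by $e(x)$ never affects membership. Thus $h^{k-1}\circ f$ still preserves $\Gamma$ after its values $e(x)$ on constant tuples are changed to $x$.

*Bounding the arity.* Words with $L_w=\emptyset$ give trivial constraints, so consider the others. At all but boundedly many positions, the trellis has a single transition $t$. Such a position contributes a factor $U_t=\{(\sigma,X):t\in X\}$ to $L_w$. Call $t$ *frequent* if some non-empty $L_w$ has at least $p$ such factors $U_t$. For frequent $t$ reading $\sigma$, and $x_1,\dots,x_p\in D_\sigma$, we claim that

$$f(x_1,\dots,x_p)\in U_t\iff x_1,\dots,x_p\in U_t. \tag{2}$$

The implication from right to left holds because $U_t$ is a projection of that $L_w$. For the other, we use the standard argument with cyclic shifts. Suppose some $x_i\notin U_t$. Take a tuple of $L_w$ and overwrite $p$ of its $U_t$-coordinates by each cyclic shift of $(x_1,\dots,x_p)$ in turn. The resulting $p$ tuples lie in $\bar L_w$, and so does their image under $f$. This image has $f(x_1,\dots,x_p)$ in those coordinates and is unchanged elsewhere. Hence $f(x_1,\dots,x_p)\notin U_t$.

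Every non-empty $L_w$ is the product of a relation $L'_w$ of bounded arity and factors $U_t$ with $t$ frequent. A positive example imposes these factors separately, and $f$ preserves each of them. A negative example without frequent factors has bounded arity already.

For the other negative examples, add two elements $0,1$ to $D$. Extend $f$ as conjunction on $\{0,1\}^p$ and as $0$ on mixed tuples, so that it stays cyclic. It preserves the graph of binary conjunction and, by (2), the graph of the indicator function of each frequent $U_t$. With these relations and auxiliary variables, compute the conjunction $z$ of the indicators of the frequent factors. The example then requires "$y\notin L'_w$ or $z=0$", where $y$ lists the other coordinates. This relation is the image of $\bar L_w$ under a map that commutes with $f$, so $f$ preserves it too.

We have reduced $P_I$ in polynomial time to a finite set of relations preserved by a cyclic operation. Hence $P_I$ is in P.

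*Removing the choice of $I$.* GUARDS($\mathcal A$) is the union of the finitely many distinct sets $P_I$ that are maximal under inclusion. If all are in P, so is their union. Otherwise one of them, $P_I$, is NP-complete. For every other maximal $P_J$, fix a sample $S_J\in P_I\setminus P_J$. Given a sample $S$, rename delays injectively so that $S$ and the $S_J$ use pairwise disjoint sets of delays. Their union has a solution exactly if $S\in P_I$. So GUARDS($\mathcal A$) is NP-complete. □

The first item answers the question about DFAs in [13]. By the second, hardness already occurs with one symbol, two states and three transitions: a start state and a final state, a loop on each, and a transition from the former to the latter.

Together, these two items also classify all strongly connected automata with one final state, anchored or not. Such an FA is easy if it is unambiguous. Otherwise we can return to the start state and repeat an ambiguous word, so its ambiguity is unbounded and the problem is NP-complete.

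## 5 Conclusions and Future Work

The hardness of inferring Boolean guards does not depend on a specially designed automaton. For anchored automata and strictly increasing times, it holds whenever the unfolding is not thin, and every remaining case reduces to 2-SAT. An expert can check this condition before collecting any data.

With several clocks, the classification remains incomplete for automata of bounded ambiguity that are not anchored. It is also incomplete for simultaneous events when $\hat{\mathcal A}$ is thin but $\mathcal A$ is not. With one clock the dichotomy covers every automaton, but outside the anchored case its criterion is algebraic, and a criterion stated in terms of runs would be more useful.
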